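\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ot{\overline{\tau}}
\def\oF{\overline{F}}
\def\tF{\widetilde{F}}
\def\tx{\widetilde{\mathbf{x}}}
\def\ty{\widetilde{\mathbf{y}}}

\begin{document}

\begin{frontmatter}

\title{Distributed Resource Allocation under Link Failure: Nearly Tight Convergence Rates and a $T^{3/2}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed resource allocation (DRA) divides a fixed demand among networked agents at least total cost. Doostmohammadian and Pequito studied an all-time feasible nonlinear dynamics for networks that are connected only over windows of $T+1$ steps. Their main theorem asks for a step-rate of order $1/T$ and gives no convergence rate.

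We determine the worst-case rate of this dynamics up to a polylogarithmic factor in $T$, provided that the condition number $\chi$ of the union network is allowed to be at least $32$. We prove: (1) convergence under a step-rate bound that involves neither $T$ nor the algebraic connectivity; (2) explicit rates under heterogeneous delays, with no further dependence on the number of agents; and (3) nearly matching lower bounds at every step-rate in that range. The link nonlinearity is assumed strictly increasing and Lipschitz, which we show to be necessary.

The best step-rate is of order $1/\sqrt{T}$ and the resulting iteration count is of order $\chi T^{3/2}$, up to logarithms. The earlier step-rates can require order $\chi^2T^2$ iterations. When $\chi$ exceeds a power of $\log T$, the exponent $3/2$ is forced by link failures on one fixed network of maximum degree four, even if the step-rate is chosen adaptively within its stable range.
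\end{abstract}

\begin{highlights}
\item A step-rate condition that is independent of the connectivity window.
\item Upper and lower bounds on the convergence rate that agree up to logarithms.
\item A degree-four network on which outages of length $T$ cost about $T^{3/2}$ iterations.
\end{highlights}

\end{frontmatter}

\section{Introduction} \label{sec_intro}

Power grids, computing clusters and charging stations have to divide a fixed quantity among agents whose communication links are not always available. A classical approach to this distributed resource allocation (DRA) problem moves resource across each link toward the agent with the smaller marginal cost \cite{ho,xiao,lakshmanan}. Every transfer conserves the total, so the demand is met at every iteration.

Doostmohammadian and Pequito \cite{source} consider this scheme with a node nonlinearity $g_n$, a link nonlinearity $g_l$, delays of at most $\ot$ steps, and a network whose union over any $T+1$ consecutive steps is connected. Their main theorem and its extension to delays \cite[Theorems~1 and~3]{source} assert convergence for step-rates
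\begin{equation} \label{eq_old}
\eta<\frac{\kappa\lambda_{2T}}{u\,\mc{K}^2\lambda_{nT}^2\,(T+\ot+1)}.
\end{equation}
Here $2u$ bounds the curvature of the costs, $\kappa=\kappa_n\kappa_l$ and $\mc{K}=\mc{K}_n\mc{K}_l$ bound the gain of the nonlinearities, and $\lambda_{2T},\lambda_{nT}$ are the extreme non-zero Laplacian eigenvalues of the union network. We write $\chi=\lambda_{nT}/\lambda_{2T}$. The convergence rate is left open in \cite{source}.

Related nonlinear updates have been studied under packet loss \cite{lossy}, latency \cite{delaytol} and single-bit communication \cite{lowbit}. The recent heavy-ball analysis in \cite{heavy} covers delays and quantization on a static graph and explicitly makes no claim under uniform connectivity. For time-varying graphs, the bounds of \cite{lakshmanan,doan} are linear in $T$ but polynomial in the number $n$ of agents. Rates for randomized gossip with heterogeneous delays appear in \cite{even}.

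The closest worst-case result that we know is due to Chitour, Mason and Prandi \cite{chitour}. They determine, in fixed dimension, the order of the worst decay rate of a persistently excited linear gradient flow, and show that a larger gain can slow the flow down. Their examples use general positive semidefinite signals. It is not clear from them what the failures of a few links per node can do, or which step-rate should be used against such failures.

Our contributions are the following.

(i) The dynamics converges whenever
\begin{equation} \label{eq_new}
\eta<\frac{1}{u\,\mc{K}\lambda\,(2\ot+1)},
\end{equation}
where $\lambda$ bounds the instantaneous Laplacians and can be taken at most $\lambda_{nT}$ (Theorem~\ref{thm_conv}). Outages need not have bounded length. Without delays, \eqref{eq_new} is exact and exceeds \eqref{eq_old} by a factor of at least $(\mc{K}/\kappa)\chi(T+1)$. We read $\kappa_l,\mc{K}_l$ as bounds on the slope of $g_l$. Proposition~\ref{prop_nec} shows that the sector condition of \cite{source} is not sufficient.

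(ii) Under uniform connectivity, the speed of convergence is governed by
\begin{equation} \label{eq_Gamma}
\Gamma=\frac{T+1}{\lambda_{2T}}\left(\frac{1}{\eta\kappa}+8\,\eta\,\mc{K}u^2\lambda\,\lambda_{nT}\,T\right).
\end{equation}
The residual is $\mc{O}(\Gamma/k)$ in general, and it decays geometrically with time constant $\mc{O}(\Gamma/v)$ for $2v$-strongly convex costs (Theorem~\ref{thm_rate}).

(iii) For $\lambda=\lambda_{nT}$ and $\chi\geq32$, both terms of $\Gamma$ are necessary up to a power of $\log(T+2)$ (Theorem~\ref{thm_lower}). Up to this factor, the optimally tuned dynamics needs
\begin{equation} \label{eq_Psi}
\Psi=\frac{u}{v}\,\chi\,(T+1)\left(\frac{\mc{K}}{\kappa}(\ot+1)+\sqrt{\frac{\mc{K}}{\kappa}\,T}\right)
\end{equation}
iterations per digit of accuracy in the worst case (Corollary~\ref{cor_opt}).

(iv) If $\chi$ exceeds a power of $\log T$, the $T^{3/2}$ lower bound holds on one fixed network of maximum degree four with equal weights, and it holds against adaptive step-rates.

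Several tools are borrowed. Virtual iterates are standard in asynchronous optimization \cite{mania,stich}, as are history-weighted Lyapunov functionals and the factor $2\ot+1$ \cite{sun}. The connectivity condition of Theorem~\ref{thm_conv} is the infinite-flow property of \cite{touri}. That products of a few projections can turn a vector with little loss of norm is known from \cite{kopecka}. To obtain this effect quickly and on a graph, we use repeated folding by reflections, a device familiar from \cite{bental}. To our knowledge, the rate \eqref{eq_Gamma}, the networks that nearly attain it, and the law \eqref{eq_Psi} are new.

Section~\ref{sec_prob} sets up the problem, and Section~\ref{sec_pre} collects the graph-theoretic tools. Section~\ref{sec_alg} describes the dynamics and its Lyapunov functional. The main results are proved in Section~\ref{sec_conv} and compared with earlier bounds in Section~\ref{sec_comp}. Section~\ref{sec_con} lists what remains open.

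\section{The DRA Problem over Unreliable Networks} \label{sec_prob}

A group of $n\geq2$ agents has to solve
\begin{equation} \label{eq_dra}
\min_{\mb{x}\in\mc{S}_b}~F(\mb{x})=\sum_{i=1}^nf_i(x_i),\qquad \mc{S}_b=\{\mb{x}\in\mathbb{R}^n:\mb{1}_n^\top\mb{x}=b\}.
\end{equation}

\begin{ass} \label{ass_cost}
Each $f_i:\mathbb{R}\to\mathbb{R}$ is strictly convex with a $2u$-Lipschitz derivative, and \eqref{eq_dra} has a minimizer $\mb{x}^*$.
\end{ass}

The minimizer is then unique, the sublevel sets of $F$ in $\mc{S}_b$ are compact, and $\mb{x}^*$ is the only feasible point at which all marginal costs agree. The costs are \emph{$2v$-strongly convex}, with $0<v\leq u$, if every $f_i(x)-vx^2$ is convex.

Let $F^*=F(\mb{x}^*)$, and let $\Pi$ be the orthogonal projection onto $\mb{1}_n^\perp$. For $\mb{x}\in\mc{S}_b$ and $\xi=\Pi\nabla F(\mb{x})$, we use the standard inequalities
\begin{equation} \label{eq_std}
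\frac{\|\xi\|^2}{4u}\leq F(\mb{x})-F^*\leq\min\big\{\|\xi\|\,\|\mb{x}-\mb{x}^*\|,\ u\|\mb{x}-\mb{x}^*\|^2\big\}.
\end{equation}
In the strongly convex case, also $F(\mb{x})-F^*\leq\|\xi\|^2/(4v)$. Table~\ref{tab_notation} lists the recurring symbols.

\begin{table}[htbp]
\centering
\caption{Main symbols}
\label{tab_notation}
\small
\begin{tabular}{|c|l|}
\hline
$\mb{x}(k),\ \mb{y}(k)$ & state and its gradient $\nabla F(\mb{x}(k))$\\ \hline
$\oF(k)$ & residual $F(\mb{x}(k))-F^*$\\ \hline
$L(k),\ \lambda$ & Laplacian at time $k$, bound on its spectrum\\ \hline
$\lambda_{2T},\ \lambda_{nT},\ \chi$ & spectral bounds of the union network, their ratio\\ \hline
$\kappa,\ \mc{K}$ & lower and upper gain of the nonlinear mappings\\ \hline
$\eta,\ \ot$ & step-rate, bound on the delays\\ \hline
$c,\ \sigma$ & $c=\eta u\mc{K}\lambda$ and $\sigma=1-c(2\ot+1)$\\ \hline
\end{tabular}
\end{table}

\subsection{Link Failures and Time-Delays}

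The network at time $k\geq0$ is given by weights $W_{ij}(k)\geq0$, with $W_{ij}(k)=0$ when the link is absent or has failed. Its Laplacian is $L(k)$. An exchange started on the link $\{i,j\}$ at time $k$ is applied $\tau_{ij}(k)$ steps later.

\begin{ass} \label{ass_net}
For all $k$, the matrix $W(k)$ is symmetric, the eigenvalues of $L(k)$ are at most $\lambda$, and $\tau_{ij}(k)=\tau_{ji}(k)\in\{0,\dots,\ot\}$.
\end{ass}

As in \cite{source}, both ends of a link apply an exchange at the same time. The delays are otherwise arbitrary.

\section{Preliminaries on Networks} \label{sec_pre}

We first fix the notion of a union network. Sections~\ref{subsec_layer} and~\ref{subsec_slow} then prepare the lower bound and are not needed before Section~\ref{subsec_lower}.

\subsection{Algebraic Graph Theory}

For a pair $e=\{i,j\}$ with $i<j$, let $\mb{a}_e$ be the vector with $\mb{a}_e^\top\mb{y}=y_i-y_j$. Then $L(k)=\sum_eW_e(k)\mb{a}_e\mb{a}_e^\top$. A Laplacian increases in the semidefinite order when its weights increase. Its largest eigenvalue lies between the largest weighted degree and twice that degree.

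\begin{defn} \label{def_unif}
Let $L_T(k)$ be the Laplacian with weights $\max_{k\leq s\leq k+T}W_e(s)$. The network is \emph{uniformly connected} with parameters $(T,\lambda_{2T},\lambda_{nT})$, where $\lambda_{2T}>0$, if $\lambda_{2T}\Pi\preceq L_T(k)\preceq\lambda_{nT}\Pi$ for all $k\geq0$.
\end{defn}

When each link has a fixed weight, $L_T(k)$ is the Laplacian of the ordinary union. For $k\leq s\leq k+T$ we have $L(s)\preceq L_T(k)\preceq\sum_{s'=k}^{k+T}L(s')$. Hence $\lambda=\lambda_{nT}$ is always admissible in Assumption~\ref{ass_net}, and every admissible $\lambda$ satisfies
\begin{equation} \label{eq_lam}
\lambda_{2T}\leq(T+1)\lambda.
\end{equation}

\subsection{Layered Networks} \label{subsec_layer}

Fix integers $d\geq m\geq1$ and $N\geq3$, and put $P=2^m$ and $\omega=2\pi/N$. Let $I$ be the set of the $2N$ numbers in $\mathbb{Z}\pm\frac14$, taken modulo $N$. The offset $\frac14$ ensures that $2i$ is never an integer for $i\in I$.

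For $1\leq j\leq d$, layer $j$ consists of the nodes $(j,i)$, $i\in I$. Layer $0$ consists of the nodes $(0,i)$, where $(0,i)$ and $(0,-i)$ are the same node. A vector $\mb{y}$ on the nodes is thus a list of functions $y_0,\dots,y_d$ on $I$ in which $y_0$ is even. Let $\mc{U}$ be the space of those vectors for which every $y_j$ is a linear combination of $\cos\omega i$ and $\sin\omega i$.

Given layers $j<j'$, an integer $s$ and a sign, the links joining $(j',i)$ to $(j,s\pm i)$, $i\in I$, form a \emph{bundle}. The \emph{layered network} consists of
\begin{itemize}
\item the \emph{straight} bundles, joining $(j,i)$ to $(j-1,i)$, for $1\leq j\leq d$;
\item the \emph{crossed} bundles, joining $(j,i)$ to $(j-1,2^{j-1}-i)$, for $1\leq j\leq m$.
\end{itemize}
These bundles are disjoint, and all degrees are at most four. Let $L^{\rm all}$ be the Laplacian of this network with unit weights.

For an integer $t\geq0$, let $\zeta_j(t)=\operatorname{dist}(t,2^j\mathbb{Z})$ for $0\leq j\leq m$, and let $\zeta_j=\zeta_m$ for $j>m$. Then $\zeta_0=0$ and $|\zeta_j(t+1)-\zeta_j(t)|=1$ for $j\geq1$. Each of these triangular waves is a fold of the next one:
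\begin{equation} \label{eq_fold}
\zeta_{j-1}(t)=\min\{\zeta_j(t),\,2^{j-1}-\zeta_j(t)\},\qquad1\leq j\leq m.
\end{equation}
\emph{Configuration $t$} contains, at each level $j\geq1$, the straight bundle if $\zeta_{j-1}(t)=\zeta_j(t)$ and the crossed bundle otherwise. Let $L^t$ be its Laplacian with unit weights. Define the \emph{profile} $\mb{p}^t\in\mc{U}$ by
\[
p^t_j(i)=\cos\omega(i-\zeta_j(t)).
\]
Since $N\geq3$, for all real $\zeta,\zeta'$ we have $\sum_{i\in I}\cos\omega(i-\zeta)=0$ and
\begin{equation} \label{eq_trig}
\begin{gathered}
\sum_{i\in I}\cos^2\omega(i-\zeta)=N,\\
\sum_{i\in I}\big(\cos\omega(i-\zeta)-\cos\omega(i-\zeta')\big)^2\leq N\omega^2(\zeta-\zeta')^2.
\end{gathered}
\end{equation}

\begin{lem} \label{lem_layer}
The following hold for every $t$.
\begin{enumerate}
\item[(a)] Any $P$ consecutive configurations together contain all links.
\item[(b)] $L^t\mb{p}^t=\mb{0}$ and $(\mb{p}^t)^\top L^{\rm all}\mb{p}^t\leq N\omega^2P^2/3$.
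\item[(c)] If $y_0=0$, then $\|\mb{y}\|^2\leq d^2\,\mb{y}^\top L^t\mb{y}$.
\item[(d)] The Laplacian of any bundle maps $\mc{U}$ into $\mc{U}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A level $j\leq m$ is straight when $t\equiv0$ and crossed when $t\equiv2^{j-1}$ modulo $2^j$. The other levels are always straight.

(b) Since the cosine is even, the straight bundle at level $j$ compares cosines with phases $\zeta_j$ and $\zeta_{j-1}$, and the crossed bundle compares phases $\zeta_j$ and $2^{j-1}-\zeta_{j-1}$. By \eqref{eq_fold}, the phases agree on the bundle chosen by configuration $t$. On the other bundle they differ by at most $2^{j-1}$. Now apply \eqref{eq_trig} and $\sum_{j=1}^m4^{j-1}\leq P^2/3$.

(c) A configuration is a union of link-disjoint paths of $d$ links. Each path starts in layer $0$, and each node outside layer $0$ lies on exactly one of them. By Cauchy--Schwarz, each of the $d$ remaining squared values on a path is at most $d$ times the sum of the squared differences along it.

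(d) The Laplacian of a bundle takes the value $y_{j'}(i)-y_j(s\pm i)$ at $(j',i)$. For $j\geq1$ it takes the value $y_j(i)-y_{j'}(\pm(i-s))$ at $(j,i)$. For $j=0$ it takes the sum of this expression at $i$ and at $-i$. All of these are combinations of $\cos\omega i$ and $\sin\omega i$, and the last one is even.
\end{proof}

\begin{lem} \label{lem_gap}
Let $d=m$ and $N=2P\nu$ for an integer $\nu\geq1$. Then $L^{\rm all}\succeq\Pi/(12m^3\nu^2)$.
\end{lem}

\begin{proof}
Norms of functions are taken in $\ell^2(I)$. Let $s_j=\|y_j-y_{j-1}\|$ and $s_j'=\|y_j-y_{j-1}(2^{j-1}-\cdot)\|$, so that
\[
E:=\mb{y}^\top L^{\rm all}\mb{y}=\sum_{j=1}^m\big(s_j^2+(s_j')^2\big).
\]
Then $\|y_j-y_0\|^2\leq mE$. We go up to layer $j$ by straight bundles, take the crossed bundle, and return by straight bundles. Since $y_0$ is even, this gives
\[
\|y_0-y_0(\cdot-2^{j-1})\|^2\leq\Big(2\sum_{j'<j}s_{j'}+s_j+s_j'\Big)^2\leq(4j-2)E.
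\]
The sum of these bounds over $1\leq j\leq m$ is $2m^2E$.

A non-constant Fourier mode on $\mathbb{Z}/N\mathbb{Z}$ has frequency $\pm\alpha$ with $\alpha\in[1/N,1/2]$. Let $j\geq1$ be the first index with $2^{j-1}\alpha\geq1/(4\nu)$. Then $j\leq m$, because $2^{m-1}/N=1/(4\nu)$, and $2^{j-1}\alpha\leq1/2$. The difference operator with shift $2^{j-1}$ multiplies this mode by a number of modulus $2\sin(\pi2^{j-1}\alpha)\geq1/\nu$.

The even function $y_0$ has the same mean $\mu$ on the two cosets that form $I$. Parseval's identity on each coset gives $\|y_0-\mu\|^2\leq2m^2\nu^2E$. Therefore $\|y_j-\mu\|^2\leq6m^2\nu^2E$ for every $j$. Summing over the $m+1\leq2m$ layers yields $\|\Pi\mb{y}\|^2\leq12m^3\nu^2E$.
\end{proof}

\subsection{Contractions with a Slowly Moving Kernel} \label{subsec_slow}

The next lemma shows that a vector which follows a slowly moving, almost fixed direction loses little of its norm. The proof is an invariant-cone argument.

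\begin{lem} \label{lem_slow}
In a Euclidean space, let $\psi_k$ be unit vectors and let $B_k$ be self-adjoint operators with spectrum in $[0,1]$. Suppose that $0\leq48\beta_k\leq\gamma_k\leq1$ and
\begin{gather*}
\langle r,B_kr\rangle\geq\gamma_k\|r\|^2\quad\text{for all }r\perp\psi_k,\\
\langle\psi_k,B_k\psi_k\rangle\leq\beta_k,\qquad\|B_k\psi_k\|+\|\psi_{k+1}-\psi_k\|\leq\sqrt{\beta_k\gamma_k}.
\end{gather*}
If $\xi_0=\psi_0$ and $\xi_{k+1}=\xi_k-B_k\xi_k$, then $\|\xi_k\|^2\geq\exp(-48\sum_{s<k}\beta_s)$.
\end{lem}

\begin{proof}
Let $J_k=2\langle\xi_k,\psi_k\rangle^2-\|\xi_k\|^2$. Fix $k$, drop it from $B,\beta,\gamma$, and put $\epsilon=\sqrt{\beta\gamma}$. Write $\xi_k=a\psi_k+r$ with $r\perp\psi_k$, so that $J_k=a^2-\|r\|^2$.

Let $\delta=\psi_{k+1}-\psi_k$ and $h=(\delta-B\delta)-B\psi_k$. Then $\|h\|\leq\epsilon$ and
\[
\langle h,\psi_k\rangle=-\tfrac12\|\delta\|^2-\langle\delta,B\psi_k\rangle-\langle\psi_k,B\psi_k\rangle\geq-\tfrac12\epsilon^2-\beta\geq-\tfrac32\beta.
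\]
Since $\langle\xi_{k+1},\psi_{k+1}\rangle=a+\langle\xi_k,h\rangle$, it follows that
\[
\langle\xi_{k+1},\psi_{k+1}\rangle^2\geq(1-3\beta)a^2-2\epsilon|a|\,\|r\|.
\]
Since $B^2\preceq B$, we also have
\[
\|\xi_{k+1}\|^2\leq\|\xi_k\|^2-\langle\xi_k,B\xi_k\rangle\leq a^2+(1-\gamma)\|r\|^2+2\epsilon|a|\,\|r\|.
\]
We combine these bounds, using $6\epsilon|a|\,\|r\|\leq18\beta a^2+\frac{\gamma}{2}\|r\|^2$, and obtain
\[
J_{k+1}\geq(1-24\beta)a^2-(1-\gamma/2)\|r\|^2\geq(1-24\beta)J_k.
\]
The claim follows from $J_0=1$, $\|\xi_k\|^2\geq J_k$ and $1-24\beta\geq e^{-48\beta}$.
\end{proof}

\section{The Resilient DRA Algorithm} \label{sec_alg}

This section recalls the update of \cite{source}, identifies the link nonlinearities for which it can converge, and constructs the Lyapunov functional behind all our upper bounds.

\subsection{The Distributed Dynamics}

Start from $\mb{x}(0)\in\mc{S}_b$ with no exchange in progress, and write $y_i(k)=f_i'(x_i(k))$. The agents update by
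\begin{equation} \label{eq_sol}
x_i(k+1)=x_i(k)-\eta\sum_{j\neq i}\ \sum_{\substack{s\geq0\\ s+\tau_{ij}(s)=k}}W_{ij}(s)\,g_n\big(g_l(y_i(s))-g_l(y_j(s))\big).
\end{equation}
This is Algorithm~1 of \cite{source}, with each exchange carrying the weight that its link had when the exchange started.

\begin{ass} \label{ass_nonlin}
The mapping $g_n$ is odd, and $0<\kappa_n\leq g_n(z)/z\leq\mc{K}_n$ for $z\neq0$. The mapping $g_l$ is strictly increasing, and its difference quotients lie in $[\kappa_l,\mc{K}_l]$ with $\kappa_l\geq0$.
\end{ass}

The node mapping may be discontinuous, as a logarithmic quantizer is. For the link mapping, \cite{source} assumes only that $g_l$ is odd and that $g_l(z)/z$ lies between two positive constants. The inexactness caused by a logarithmic quantizer on the links is already noted in \cite{heavy}. Part (a) below gives the general obstruction.

\begin{prop} \label{prop_nec}
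(a) Let $g_n$ be as in Assumption~\ref{ass_nonlin}, and let $g_l(z)/z$ lie between two positive constants. Suppose that, for some $\eta>0$, the delay-free dynamics converges to $\mb{x}^*$ on every connected static two-node instance satisfying Assumptions~\ref{ass_cost} and~\ref{ass_net}. Then $g_l$ is strictly increasing and Lipschitz.

(b) If $\eta u\mc{K}\lambda(\ot+1)\geq1$, then convergence fails for a static two-node instance satisfying Assumptions~\ref{ass_cost}--\ref{ass_nonlin}.
\end{prop}

\begin{proof}
(a) Take $f_i(x)=ux^2/2$. Any pair $(p,q)$ of initial marginal costs occurs for a suitable demand. Suppose that the difference quotients of $g_l$ are unbounded above. Then there are $p>q$ for which
\[
W_{12}=\frac{p-q}{u\eta\,g_n(g_l(p)-g_l(q))}
\]
lies in $(0,\lambda/2]$. With this weight, the two agents swap their states forever. So the quotients are bounded above by some $M>0$.

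Now suppose that $g_l(p)\leq g_l(q)$ for some $p>q$. The number $p'=\sup\{z\geq p:g_l(z)\leq g_l(q)\}$ is finite by the sector condition. Applying $g_l(z')-g_l(z)\leq M(z'-z)$ for $z<z'$ on both sides of $p'$ gives $g_l(p')=g_l(q)$. The state with marginal costs $(p',q)$ is then a non-optimal equilibrium, a contradiction.

(b) Take $f_i(x)=ux^2$, linear mappings of total gain $\mc{K}$, $W_{12}=\lambda/2$ and $\mb{x}(0)=(1,-1)$. Let $\tau_{12}(k)=\ot-(k\bmod(\ot+1))$. The exchanges arrive in batches of $\ot+1$, and each batch multiplies the state by $1-2\eta u\mc{K}\lambda(\ot+1)\leq-1$.
\end{proof}

\subsection{A Lyapunov Functional in the Presence of Delays}

Let Assumptions~\ref{ass_cost}--\ref{ass_nonlin} hold, and put $c=\eta u\mc{K}\lambda$. For $e=\{i,j\}$ with $i<j$, define the transfer and the dissipation
\[
\varphi_e(k)=\eta W_e(k)\,g_n\big(g_l(y_i(k))-g_l(y_j(k))\big),\qquad D(k)=\sum_e\varphi_e(k)\,\mb{a}_e^\top\mb{y}(k).
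\]
We set $D(k)=0$ for $k<0$.

\begin{lem} \label{lem_flow}
Every term of $D(k)$ is non-negative, and $D(k)\geq\eta\kappa\,\mb{y}(k)^\top L(k)\mb{y}(k)$. For every set $\mc{A}$ of links,
\begin{equation} \label{eq_flow}
u\Big\|\sum_{e\in\mc{A}}\varphi_e(k)\mb{a}_e\Big\|^2\leq cD(k),\qquad u\sum_{i=1}^n\Big(\sum_{e\ni i}|\varphi_e(k)|\Big)^2\leq2cD(k).
\end{equation}
\end{lem}

\begin{proof}
By Assumption~\ref{ass_nonlin}, $\varphi_e=\eta W_eG_e\,\mb{a}_e^\top\mb{y}$ with $G_e\in[\kappa,\mc{K}]$. This proves the first two claims. It also gives $\sum_e\varphi_e^2/W_e\leq\eta\mc{K}D$, where only links of positive weight are summed. For a unit vector $\mb{z}$, Cauchy--Schwarz yields
\[
\Big(\sum_{e\in\mc{A}}\varphi_e\mb{a}_e^\top\mb{z}\Big)^2\leq\eta\mc{K}D\;\mb{z}^\top L\mb{z}\leq\eta\mc{K}\lambda D.
\]
In the same way, $(\sum_{e\ni i}|\varphi_e|)^2\leq\lambda\sum_{e\ni i}\varphi_e^2/W_e$, and we sum this over $i$.
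\end{proof}

The \emph{virtual state} applies each transfer as soon as it starts:
\[
\tx(k)=\mb{x}(0)-\sum_{0\leq s<k}\sum_e\varphi_e(s)\mb{a}_e.
\]
Since $g_n$ is odd, $\mb{x}(k)$ is the same sum restricted to $s+\tau_e(s)<k$. Both states therefore lie in $\mc{S}_b$ at all times. Their difference involves only transfers started in the last $\ot$ steps, so \eqref{eq_flow} gives
\begin{equation} \label{eq_lag}
\sqrt{u}\,\|\mb{x}(k)-\tx(k)\|\leq\sum_{r=1}^{\ot}\sqrt{cD(k-r)}.
\end{equation}
Write $\ty(k)=\nabla F(\tx(k))$, $\tF(k)=F(\tx(k))-F^*$ and $\sigma=1-c(2\ot+1)$. Condition \eqref{eq_new} says that $\sigma>0$. Define
\begin{align*}
S(k)&=\sum_{r=1}^{\ot}D(k-r),& M(k)&=\sum_{r=1}^{\ot}(\ot+1-r)D(k-r),\\
Q(k)&=D(k)+2cS(k),& V(k)&=\tF(k)+(1+\sigma)cM(k),
\end{align*}
and set $V(k)=V(0)=\oF(0)$ for $k<0$.

\begin{lem} \label{lem_lyap}
If $\sigma>0$, then for all $k\geq0$,
\begin{align}
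V(k+1)&\leq V(k)-\tfrac{\sigma}{2}Q(k), \label{eq_desc}\\
\eta\kappa\,\ty(k)^\top L(k)\ty(k)&\leq2Q(k), \label{eq_obs}\\
\oF(k)&\leq\tfrac{2}{\sigma}V(k-\ot). \label{eq_back}
\end{align}
\end{lem}

\begin{proof}
We omit the argument $k$. The increment $\mb{s}=\tx(k+1)-\tx(k)$ satisfies $\mb{y}^\top\mb{s}=-D$ and $u\|\mb{s}\|^2\leq cD$. Smoothness and \eqref{eq_lag} give
\begin{align*}
\tF(k+1)-\tF(k)&\leq-D+2u\|\mb{x}-\tx\|\,\|\mb{s}\|+u\|\mb{s}\|^2\\
&\leq-D+c(S+\ot D)+cD.
\end{align*}
Since $M(k+1)-M(k)=\ot D-S$, we obtain
\[
V(k+1)-V(k)\leq-\sigma(1-c\ot)D-\sigma cS.
\]
This proves \eqref{eq_desc}, because $c\ot\leq1/2$.

By \eqref{eq_lag}, $u\|\mb{x}-\tx\|^2\leq c\ot S\leq S/2$. Hence
\[
\ty^\top L\ty\leq2\mb{y}^\top L\mb{y}+8\lambda u^2\|\mb{x}-\tx\|^2\leq2\mb{y}^\top L\mb{y}+4\lambda uS.
\]
Multiplying by $\eta\kappa$ and using Lemma~\ref{lem_flow} gives \eqref{eq_obs}.

Finally, smoothness, $\mb{x}-\tx\perp\mb{1}_n$ and \eqref{eq_std} give
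\[
\oF\leq\tF+\|\Pi\ty\|\,\|\mb{x}-\tx\|+u\|\mb{x}-\tx\|^2\leq2\tF+S.
\]
We have $\tF\leq V(k)$, and $S\leq\frac{2}{\sigma}(V(k-\ot)-V(k))$ by \eqref{eq_desc}. Since $\sigma\leq1$, \eqref{eq_back} follows.
\end{proof}

\section{Convergence Analysis} \label{sec_conv}

We prove convergence first and then bound the rate from above. We next show that the bound is nearly attained, and finally optimize it over the step-rate.

\subsection{Convergence without a Connectivity Window}

\begin{theorem} \label{thm_conv}
Let Assumptions~\ref{ass_cost}--\ref{ass_nonlin} hold, and suppose that the links $e$ with $\sum_kW_e(k)=\infty$ form a connected graph on all nodes. If $\eta$ satisfies \eqref{eq_new}, then $\mb{x}(k)\in\mc{S}_b$ for all $k$ and $\mb{x}(k)\to\mb{x}^*$.
\end{theorem}

\begin{proof}
Feasibility was shown above. By \eqref{eq_desc}, $V(k)$ converges and $\sum_kD(k)<\infty$. Hence $\mb{x}(k)-\tx(k)\to\mb{0}$ and $\tF(k)$ converges. The virtual states stay in a compact sublevel set, so they have a limit point $\widehat{\mb{x}}$. Let $\widehat{\mb{y}}=\nabla F(\widehat{\mb{x}})$.

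Choose $\rho>0$ so small that $|\mb{a}_e^\top\widehat{\mb{y}}|\leq2|\mb{a}_e^\top\nabla F(\mb{x})|$ for all $e$ whenever $\|\mb{x}-\widehat{\mb{x}}\|\leq2\rho$. For all large $k$ with $\|\tx(k)-\widehat{\mb{x}}\|<\rho$, we then have
\[
\big|\widehat{\mb{y}}^\top(\tx(k+1)-\tx(k))\big|\leq\sum_e|\varphi_e(k)|\,|\mb{a}_e^\top\widehat{\mb{y}}|\leq2D(k).
\]
By strict convexity, the function $\mc{B}(\mb{x})=F(\mb{x})-F(\widehat{\mb{x}})-\widehat{\mb{y}}^\top(\mb{x}-\widehat{\mb{x}})$ is at least some $\epsilon>0$ outside the open ball of radius $\rho$ around $\widehat{\mb{x}}$. If $k_0$ is large and $\tx(k_0),\dots,\tx(k-1)$ lie in this ball, then
\[
\mc{B}(\tx(k))\leq\mc{B}(\tx(k_0))+|\tF(k)-\tF(k_0)|+2\sum_{s\geq k_0}D(s).
\]
Take $k_0$ far enough along a subsequence converging to $\widehat{\mb{x}}$. The right side is then below $\epsilon$ for all $k>k_0$, so by induction the virtual state never leaves the ball. As $\rho$ can be arbitrarily small, $\tx(k)$ and $\mb{x}(k)$ converge to $\widehat{\mb{x}}$.

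For every link $e=\{i,j\}$,
\[
D(k)\geq\eta\kappa_nW_e(k)\,\big|g_l(y_i(k))-g_l(y_j(k))\big|\,\big|y_i(k)-y_j(k)\big|.
\]
If $\widehat{y}_i\neq\widehat{y}_j$, the last two factors have positive limits, and so $\sum_kW_e(k)<\infty$. By the connectivity hypothesis, all entries of $\widehat{\mb{y}}$ are equal. Thus $\widehat{\mb{x}}=\mb{x}^*$.
\end{proof}

Uniform connectivity implies the hypothesis of Theorem~\ref{thm_conv}. By Proposition~\ref{prop_nec}(b), the bound \eqref{eq_new} is exact for $\ot=0$ and is within a factor of two of the best possible bound for every $\ot$.

\subsection{Convergence Rate under Link Failure and Time-Delays}

\begin{theorem} \label{thm_rate}
Let Assumptions~\ref{ass_cost}--\ref{ass_nonlin} hold with $\kappa>0$, let the network be uniformly connected, and let $\eta$ satisfy \eqref{eq_new}. Define $\Gamma$ by \eqref{eq_Gamma}, and let
\[
R=\max\{\|\mb{x}-\mb{x}^*\|:\mb{x}\in\mc{S}_b,\ F(\mb{x})\leq F(\mb{x}(0))\}.
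\]
Then
\begin{equation} \label{eq_sub}
\oF(k)\leq\frac{24\,\Gamma R^2}{\sigma^2(k-T-\ot)}\qquad\text{for }k>T+\ot.
\end{equation}
If the costs are $2v$-strongly convex, then
\begin{equation} \label{eq_lin}
\oF(k)\leq\frac{3}{\sigma}\exp\Big(-\frac{\sigma vk}{4\Gamma}\Big)\oF(0)\qquad\text{for }k\geq0.
\end{equation}
\end{theorem}

\begin{proof}
Fix $k\geq0$. Let $\Sigma=\sum_{s=k}^{k+T}Q(s)$ and $\overline{Q}=\Sigma/(T+1)$.

\emph{Step 1: the dissipation over a window controls the gradient.} Let
\[
\rho_i=\max_{k\leq s\leq k+T}|\widetilde{y}_i(s)-\widetilde{y}_i(k)|.
\]
The costs are separable, so $\rho_i\leq2u\sum_{s=k}^{k+T-1}\sum_{e\ni i}|\varphi_e(s)|$. Cauchy--Schwarz in $s$ and \eqref{eq_flow} give $\sum_i\rho_i^2\leq8ucT\Sigma$.

For each $e=\{i,j\}$, choose a time $s_e$ in the window at which $W_e$ is largest. Then
\[
(\mb{a}_e^\top\ty(k))^2\leq2(\mb{a}_e^\top\ty(s_e))^2+4(\rho_i^2+\rho_j^2).
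\]
Multiply by $W_e(s_e)$ and sum over $e$. The weighted degrees of the union network are at most $\lambda_{nT}$, so \eqref{eq_obs} gives
\begin{align*}
\lambda_{2T}\|\Pi\ty(k)\|^2&\leq2\sum_{s=k}^{k+T}\ty(s)^\top L(s)\ty(s)+4\lambda_{nT}\sum_i\rho_i^2\\
&\leq\Big(\frac{4}{\eta\kappa}+32uc\lambda_{nT}T\Big)\Sigma.
\end{align*}
Equivalently,
\begin{equation} \label{eq_window}
\|\Pi\ty(k)\|^2\leq4\Gamma\overline{Q}.
\end{equation}

\emph{Step 2: it also controls the history term.} We claim that
\begin{equation} \label{eq_Glow}
\Gamma\geq u\max\{T+1,\,2\ot+1\}.
\end{equation}
By \eqref{eq_lam}, the first term of $\Gamma$ is at least $u/c\geq u(2\ot+1)$, which also settles $T=0$. For $T\geq1$, the arithmetic--geometric mean inequality and \eqref{eq_lam} give $\Gamma\geq2u(T+1)\sqrt{8\lambda\lambda_{nT}T}/\lambda_{2T}\geq u(T+1)$.

For $1\leq r\leq\ot$, the term $D(k-r)$ occurs $\min\{T+1,\ot+1-r\}$ times in $\sum_{s=k}^{k+T}S(s)$. Therefore $M(k)\leq\max\{1,\ot/(T+1)\}\sum_{s=k}^{k+T}S(s)$, and
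\begin{equation} \label{eq_hist}
V(k)-\tF(k)\leq2cM(k)\leq\max\{T+1,\ot\}\,\overline{Q}\leq\Gamma\overline{Q}/u.
\end{equation}

\emph{Step 3: strongly convex costs.} By \eqref{eq_window}, $\tF(k)\leq\Gamma\overline{Q}/v$. Together with \eqref{eq_hist}, this gives $V(k)\leq2\Gamma\overline{Q}/v$. Summing \eqref{eq_desc} over the window, we get
\[
V(k+T+1)\leq\Big(1-\frac{\sigma v(T+1)}{4\Gamma}\Big)V(k).
\]
Since $V$ is non-increasing, $V(k)\leq\oF(0)\exp(-\sigma v(k-T)/(4\Gamma))$ for every integer $k$. By \eqref{eq_Glow}, $v(T+\ot)\leq3\Gamma/2$. Now \eqref{eq_back} and $2e^{3/8}<3$ give \eqref{eq_lin}.

\emph{Step 4: general costs.} By \eqref{eq_std} and \eqref{eq_window}, $\tF(k)^2\leq4R^2\Gamma\overline{Q}$ and $V(k)\leq\oF(0)\leq uR^2$. Using \eqref{eq_hist},
\[
V(k)^2\leq\tF(k)^2+2V(k)\big(V(k)-\tF(k)\big)\leq6R^2\Gamma\overline{Q}.
\]
As long as $V$ is positive, \eqref{eq_desc} now shows that $1/V$ increases by at least $\sigma(T+1)/(12R^2\Gamma)$ over each window. Hence $V(k)\leq12R^2\Gamma/(\sigma(k-T))$ for $k>T$, and \eqref{eq_back} gives \eqref{eq_sub}.
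\end{proof}

Independent random failures produce arbitrarily long outages, so Definition~\ref{def_unif} does not apply to them. Lemma~\ref{lem_lyap} covers them directly, with no percolation condition.

\begin{cor}[Random link failure] \label{cor_rand}
Let Assumptions~\ref{ass_cost}--\ref{ass_nonlin} hold with $\kappa>0$ and $2v$-strongly convex costs. Consider a fixed connected network with algebraic connectivity $\lambda_2$ and largest Laplacian eigenvalue at most $\lambda$. Suppose that at each time, given all earlier links and delays, each link fails with probability at most $p_l<1$. If $\eta$ satisfies \eqref{eq_new}, then $\mb{x}(k)\to\mb{x}^*$ almost surely, and
\[
\mathbb{E}\,\oF(k)\leq\frac{3}{\sigma}e^{-\sigma\alpha k/2}\,\oF(0),\qquad\alpha=\eta\kappa v(1-p_l)\lambda_2.
\]
\end{cor}

\begin{proof}
Let $\mathbb{E}_k$ denote the expectation given the past, which determines $\tx(k)$, $S(k)$ and $V(k)$. By \eqref{eq_obs} and strong convexity, $\mathbb{E}_kQ(k)\geq2\alpha\tF(k)$. Since $V-\tF\leq2c\ot S\leq S$ and $\alpha\leq c$, we also have $Q(k)\geq2\alpha(V(k)-\tF(k))$. Thus $\mathbb{E}_kQ(k)\geq\alpha V(k)$, and $\mathbb{E}V(k+1)\leq(1-\sigma\alpha/2)\mathbb{E}V(k)$. The bound follows from \eqref{eq_back} and $\alpha\ot\leq1/2$. It is summable in $k$, which gives almost sure convergence.
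\end{proof}

\subsection{Worst-Case Link Failures} \label{subsec_lower}

From now on we use only the network parameters of \cite{source}, that is, $\lambda=\lambda_{nT}$. Fix $0<v\leq u$, positive gain bounds, and $T,\ot,\lambda_{2T},\lambda_{nT}$. Let $\mc{C}$ be the class of all instances, of any size, that satisfy Assumptions~\ref{ass_cost}--\ref{ass_nonlin} and Definition~\ref{def_unif} with these parameters and have $2v$-strongly convex costs. In terms of the normalized step-rate $\theta=\eta u\mc{K}\lambda_{nT}$,
\begin{equation} \label{eq_G12}
\Gamma=\Gamma_1+\Gamma_2,\qquad\Gamma_1=u\chi(T+1)\frac{\mc{K}}{\kappa\theta},\qquad\Gamma_2=8u\chi\,\theta\,T(T+1).
\end{equation}

The term $\Gamma_2$ grows with the step-rate, and the construction below explains why. The failure pattern offers only links whose ends almost agree, and it drags the gradient along the profiles $\mb{p}^t$. With a larger step-rate, the gradient follows the profiles more closely and dissipates less.

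\begin{theorem} \label{thm_lower}
There are absolute constants $C_0,C$ for which the following hold, with $\ell=\log_2(T+2)$.

(a) Let $\chi\geq32$ and $0<\theta\leq1$. Then $\mc{C}$ contains a delay-free instance with quadratic costs, linear mappings and $\oF(0)>0$ such that
\[
\oF(k)\geq\frac12\exp\Big(-C\ell^{10}\,\frac{vk}{\Gamma}\Big)\oF(0)\qquad\text{for all }k\geq0.
\]

(b) Let $T\geq2$ and $\chi\geq C_0\ell^7$, and let the mappings be linear with total gain $\mc{K}$. There are a fixed network of maximum degree four with equal weights, quadratic costs, and a non-optimal initial state with the following property. Let any rule choose $\eta_k\in(0,1/(u\mc{K}\lambda_{nT})]$ from the states up to time $k$ and the links before time $k$. Then there is a failure pattern, with every link up at least once in any $T+1$ consecutive steps, for which the delay-free instance lies in $\mc{C}$ and the dynamics with step-rates $\eta_k$ satisfies
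\[
\oF(k)\geq\frac12\exp\Big(-C\ell^{6}\,\frac{vk}{u\chi(T+1)^{3/2}}\Big)\oF(0)\qquad\text{for all }k\geq0.
\]
\end{theorem}

\begin{proof}
The letter $C$ denotes absolute constants that may change from line to line.

\emph{Step 1: dynamics on a layered network.} Let $T\geq2$ and $m=\lfloor\ell\rfloor-1$, so that $2P\leq T+2<4P$. The values of $d$ and $N$ are chosen later. Give the nodes of layer $0$ the cost $vx^2$ and all other nodes the cost $ux^2$. Take $b=0$ and linear mappings of total gain $\mc{K}$. Put $w=\lambda_{nT}/16$ and $\theta_k=\eta_ku\mc{K}\lambda_{nT}\in(0,1]$.

Let $H$ be the Hessian of $F$, and equip $\mc{U}$ with the inner product $\langle\mb{y},\mb{y}'\rangle_*=\mb{y}^\top H^{-1}\mb{y}'$. Then $\mb{x}^*=\mb{0}$, $\oF(k)=\frac12\|\mb{y}(k)\|_*^2$, and
\[
\mb{y}(k+1)=\mb{y}(k)-B_k\mb{y}(k),\qquad B_k=\frac{\theta_k}{16uw}HL(k).
\]
Every $L(k)$ used in Steps 2 and 3 is a non-negative combination of bundle Laplacians and has eigenvalues at most $8w$. Since $H$ is constant on each layer, Lemma~\ref{lem_layer}(d) shows that $B_k$ maps $\mc{U}$ into itself. It is self-adjoint for $\langle\cdot,\cdot\rangle_*$, with spectrum in $[0,\theta_k]$.

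By \eqref{eq_trig}, $\|\mb{p}^t\|_*^2=N/(4v)+dN/(2u)$ for all $t$. Let $\psi^t=\mb{p}^t/\|\mb{p}^t\|_*$. We start from $\mb{x}(0)=H^{-1}\psi^0$, which is feasible because each layer sums to zero. By \eqref{eq_trig} and Lemma~\ref{lem_layer}(b),
\begin{equation} \label{eq_move}
\|\psi^{t+1}-\psi^t\|_*^2\leq\frac{2dv\omega^2}{u},\qquad(\psi^t)^\top L^{\rm all}\psi^t\leq\frac43v\omega^2P^2.
\end{equation}

Suppose that $L(k)\succeq wL^t$, and let $\mb{r}\in\mc{U}$ be orthogonal to $\psi^t$. The even function $r_0$ equals $a\cos\omega i$ for some $a$, so $\mb{r}-a\mb{p}^t$ vanishes on layer $0$. By Lemma~\ref{lem_layer}(b) and (c),
\[
\|\mb{r}\|_*^2\leq\|\mb{r}-a\mb{p}^t\|_*^2\leq\frac{d^2}{2u}\,\mb{r}^\top L^t\mb{r}.
\]
Consequently,
\begin{equation} \label{eq_gam}
\langle\mb{r},B_k\mb{r}\rangle_*\geq\gamma_k\|\mb{r}\|_*^2,\qquad\gamma_k=\frac{\theta_k}{8d^2}.
\end{equation}

\emph{Step 2: the fixed network of maximum degree four.} Let $\chi\geq C_0\ell^7$. Take $d=m$, $\nu=\lfloor\sqrt{\chi/(192m^3)}\rfloor$ and $N=2P\nu$, and give every link the weight $w$. For large $C_0$ we have $\nu\geq1$. Lemma~\ref{lem_gap} and the degree bound give $\lambda_{2T}\Pi\preceq wL^{\rm all}\preceq8w\Pi\preceq\lambda_{nT}\Pi$. Put
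\[
q=\frac{v}{u}\,\omega^2P^2=\frac{\pi^2v}{u\nu^2}\leq\frac{768\pi^2m^3v}{u\chi},\qquad\theta_0=4\sqrt{m/P}.
\]
We fix $C_0$ so large that $384m^4q\leq1$.

The failure pattern keeps a counter $t$, initially zero, and we apply Lemma~\ref{lem_slow} with $\psi_k=\psi^t$ for the current value of $t$. There are three kinds of steps.
\begin{itemize}
\item In a \emph{moving} step, only configuration $t$ is up, and $t$ then increases by one. Here $B_k\psi_k=\mb{0}$. By \eqref{eq_move} and \eqref{eq_gam}, we may take $\beta_k=m^2q\theta_0^2/(P\theta_k)$.
\item In a \emph{full} step, all links are up and $t$ is unchanged. By \eqref{eq_move}, $\langle\psi_k,B_k\psi_k\rangle_*\leq\theta_kq/12$, and hence $\|B_k\psi_k\|_*^2\leq\theta_k^2q/12$. With $\gamma_k$ from \eqref{eq_gam}, we may take $\beta_k=m^2q\theta_k$.
\item In an \emph{idle} step, all links are down and $t$ is unchanged. We take $\beta_k=\gamma_k=0$.
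\end{itemize}

Divide time into blocks of $P$ steps. Within a block, make moving steps as long as $\theta_k>\theta_0$. At the first time with $\theta_k\leq\theta_0$, if there is one, make a full step and stay idle for the rest of the block. Every link is up in every block, either in the full step or by Lemma~\ref{lem_layer}(a). Any $T+1\geq2P-1$ consecutive steps contain a block, so $L_T(k)=wL^{\rm all}$ for all $k$.

In each moving or full step, $\beta_k\leq m^2q\theta_k\leq\gamma_k/48$. Thus Lemma~\ref{lem_slow} applies. Let
\[
\widehat{\theta}=\sup_k\min\{\theta_k,\theta_0^2/\theta_k\}\leq1.
\]
The sum of the $\beta_k$ over a block is at most $2m^2q\widehat{\theta}$. Since $96m^2q\leq1/4$,
\begin{equation} \label{eq_block}
\frac{\oF(k)}{\oF(0)}\geq\exp\Big(-96m^2q\widehat{\theta}\Big(\frac{k}{P}+1\Big)\Big)\geq\frac12\exp\Big(-\frac{C\ell^5v\,\widehat{\theta}\,k}{u\chi(T+1)}\Big).
\end{equation}
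The bound $\widehat{\theta}\leq\theta_0$ proves (b). For a constant step-rate, $\widehat{\theta}\leq16m/(P\theta)$, and so \eqref{eq_block} gives $\oF(k)\geq\frac12\exp(-C\ell^6vk/\Gamma_2)\oF(0)$.

\emph{Step 3: well-connected networks.} Let $32\leq\chi<C_0\ell^7$. Let the step-rate be constant with $\theta^2T\geq C_1$, where $C_1\geq14$ is an absolute constant fixed below. Then $m\geq3$. Take $d=2m-1$ and the odd number $N=P/4+1$.

At time $k$, use configuration $k$ with weight $w$. For all layers $j<m\leq j'$, add the two bundles that join
\[
(j',i)\quad\text{to}\quad\big(j,\ \zeta_j(k)\pm(i-\zeta_m(k))\big),
\]
each with weight $w'=w/(2mN)$. The weights of coinciding links add, so any pair of nodes receives an extra weight of at most $2w'$. The added links join nodes on which $\mb{p}^k$ agrees. Hence $L(k)\mb{p}^k=\mb{0}$.

Fix $j<m$. As $k$ runs from $0$ to $P/2$, each of $\zeta_m(k)\pm\zeta_j(k)$ increases from $0$ to $P/2$. The increments are $0$ or $2$ if $j\geq1$, and $1$ if $j=0$. Each therefore takes the values $0,2,\dots,2(N-1)$, which cover all residues modulo $N$. For $i,i'\in I$, one of $i-i'$ and $i+i'$ is an integer. So in any $P$ consecutive steps, the added links cover the complete bipartite graph between the layers below $m$ and the remaining layers.

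The two sides have $(2m-1)N$ and $2mN$ nodes. With weight $w'$, this bipartite graph has its non-zero Laplacian eigenvalues in $[w/2,2w]$. It follows that $L(k)\preceq8w\Pi$ and $\frac{w}{2}\Pi\preceq L_T(k)\preceq12w\Pi$. Since $\chi\geq32$, the instance lies in $\mc{C}$.

We apply Lemma~\ref{lem_slow} with $\psi_k=\psi^k$, $\gamma_k=\theta/(8d^2)$ and $\beta_k=16d^3v\omega^2/(u\theta)$. Since $\omega\leq32\pi/(T+2)$, the condition $48\beta_k\leq\gamma_k$ follows from $\theta^2\geq C\ell^5/T^2$. This holds once $C_1$ is large, because $\ell^5/T$ is bounded. We obtain $\oF(k)\geq e^{-48\beta_0k}\oF(0)$, where
\[
48\beta_0\leq\frac{C\ell^3v}{u\theta(T+1)^2}\leq\frac{C\ell^3\chi v}{\Gamma_2}\leq\frac{C\ell^{10}v}{\Gamma_2}.
\]

\emph{Step 4: the term $\Gamma_1$.} Take any connected network with algebraic connectivity $\lambda_{2T}$ and largest eigenvalue at most $\lambda_{nT}$; two nodes suffice. Let all links be up when $k\equiv T$ modulo $T+1$, and down otherwise. Use the costs $vx^2$ and linear mappings of total gain $\kappa$, and let $\mb{x}(0)$ be an eigenvector for $\lambda_{2T}$. Each activation multiplies the state by $1-2\eta\kappa v\lambda_{2T}\geq1-2/\chi\geq1/2$. Hence
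\begin{equation} \label{eq_first}
\oF(k)\geq\exp(-8vk/\Gamma_1)\,\oF(0).
\end{equation}

\emph{Step 5: proof of (a).} By \eqref{eq_G12}, $\Gamma_2\leq8\theta^2T\,\Gamma_1$. If $\theta^2T<C_1$ or $\Gamma_2\leq\Gamma_1$, then $\Gamma\leq C\Gamma_1$, and \eqref{eq_first} suffices. Otherwise $T\geq14$ and $\Gamma\leq2\Gamma_2$, and we use Step 2 or Step 3 according to the size of $\chi$.
\end{proof}

\begin{rem}
The sublinear bound \eqref{eq_sub} is nearly tight as well, when $\sigma$ is bounded away from zero. Given $k\geq\Gamma/u$, apply Theorem~\ref{thm_lower}(a) with $v=\Gamma/(\ell^{10}k)$. That instance has $\oF(0)\geq vR^2$, so $\oF(k)\geq\frac12e^{-C}\,\Gamma R^2/(\ell^{10}k)$.
\end{rem}

\subsection{The Optimal Step-Rate}

Let $k_\varepsilon(\eta)\leq\infty$ be the first time from which $\oF(k)\leq\varepsilon\oF(0)$ holds for every instance in $\mc{C}$.

\begin{cor} \label{cor_opt}
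Let $\chi\geq32$ and $0<\varepsilon\leq1/4$, and define $\Psi$ by \eqref{eq_Psi}. For an absolute constant $C$,
\[
\frac{\Psi\log(1/\varepsilon)}{C\log_2^{10}(T+2)}\ \leq\ \inf_{\eta>0}k_\varepsilon(\eta)\ \leq\ C\,\Psi\log(1/\varepsilon).
\]
The upper bound holds for every $\chi\geq1$ and is achieved by
\begin{equation} \label{eq_best}
\eta=\frac{1}{u\mc{K}\lambda_{nT}\big(4\ot+2+\sqrt{\kappa T/\mc{K}}\big)}.
\end{equation}
\end{cor}

\begin{proof}
The choice \eqref{eq_best} gives $\sigma\geq1/2$ and, by \eqref{eq_G12}, $\Gamma/v\leq9\Psi$. The upper bound follows from \eqref{eq_lin}.

If $\theta\geq1/(\ot+1)$, then $k_\varepsilon(\eta)=\infty$ by Proposition~\ref{prop_nec}(b). Otherwise, $\mc{K}/(\kappa\theta)+8\theta T$ is at least $(\mc{K}/\kappa)(\ot+1)$, and it is at least $\sqrt{\mc{K}T/\kappa}$ by the arithmetic--geometric mean inequality. Thus $\Gamma/v\geq\Psi/2$. Theorem~\ref{thm_lower}(a) and $\log(1/(2\varepsilon))\geq\frac12\log(1/\varepsilon)$ give the lower bound.
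\end{proof}

\section{Comparison with the Literature} \label{sec_comp}

Table~\ref{tab_comp} compares iteration counts for linear mappings without delays. Its first row follows from \eqref{eq_first}. Indeed, for $\chi\geq32$, every step-rate allowed by \eqref{eq_old} has
\[
\frac{\Gamma_1}{v}\geq\frac{u}{v}\Big(\frac{\mc{K}\chi}{\kappa}\Big)^2(T+1)(T+\ot+1).
\]
The step-rate \eqref{eq_best} thus reduces the worst-case running time itself, by a factor of order at least $\chi\sqrt{T+1}$ in the setting of the table.

\begin{table}[htbp]
\centering
\caption{Iterations per digit of accuracy, up to absolute constants}
\label{tab_comp}
\small
\begin{tabular}{|l|c|l|}
\hline
Method & Count & Type of bound\\ \hline\hline
Step-rates \eqref{eq_old} of \cite{source} & $(u/v)\,\chi^2(T+1)^2$ & lower\\ \hline
Persistent excitation \cite{chitour} & $\sqrt{n}\,\chi\,(T+1)^2$ & upper (continuous time, $u=v$)\\ \hline
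Gradient balancing \cite{doan} & $(u/v)\,n^2(T+1)$ & upper (different protocol)\\ \hline
Step-rate \eqref{eq_best} & $(u/v)\,\chi\,(T+1)^{3/2}$ & upper; lower up to logarithms\\ \hline
\end{tabular}
\end{table}

The second row concerns flows $\dot{\mb{x}}=-A(t)\mb{x}$ with $A(t)\succeq0$, where the integral of $A$ over every window of length $T+1$ has spectrum in $[a,a']$. The decay rate of such a flow is at least of order $a/((1+n(a')^2)(T+1))$, and this order is optimal for fixed $n$ \cite{chitour}. We substituted $a=\eta\lambda_{2T}$ and $a'=\eta(T+1)\lambda_{nT}$ and optimized over $\eta$. Theorem~\ref{thm_rate} saves a factor $\sqrt{n(T+1)}$, because it charges each link only once per window and bounds the movement node by node.

The third row does not involve $\chi$, and it is the smaller bound when $n^2<\chi\sqrt{T+1}$. The layered networks behind our lower bound have at least of order $T$ nodes.

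\begin{rem}
With delays, the right side of \eqref{eq_old} can exceed that of \eqref{eq_new} only if $T<\ot$ and $\mc{K}\chi/\kappa<2$. In that range, \eqref{eq_old} is not always sufficient. For two nodes with equal quadratic costs, linear mappings and constant delay $2$, the state difference obeys $\delta(k+1)=\delta(k)-h\,\delta(k-2)$. Condition \eqref{eq_old} allows every $h<2/3$, but $z^3-z^2+h$ has roots outside the unit disc as soon as $h>(\sqrt5-1)/2\approx0.618$.
\end{rem}

\begin{rem}
Theorem~\ref{thm_lower} concerns the dynamics \eqref{eq_sol} and does not bound all distributed algorithms. Agents that know $T$ and $\ot$ and share a clock can freeze their gradients for $T+\ot+1$ steps and emulate one step on the union network, at a cost linear in $T$. The constants in Theorem~\ref{thm_lower} are large, so it describes scaling and is not a prediction for small networks.
\end{rem}

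\section{Conclusions} \label{sec_con}

The all-time feasible dynamics of \cite{source} converges under a step-rate bound that does not depend on how long links stay down. The outage length does affect the speed. The worst-case time constant is the sum of one term that decreases with the step-rate and one that increases with it, and both are necessary up to logarithms. Balancing them gives a step-rate of order $1/\sqrt{T}$ and an iteration count of order $\chi T^{3/2}$.

Three questions remain open: the exact logarithmic factor in Corollary~\ref{cor_opt}, the worst case for nearly complete union networks with $\chi<32$, and the corresponding rates for directed networks.

\begin{thebibliography}{99}

\bibitem{source} M. Doostmohammadian, S. Pequito, Distributed allocation and resource scheduling algorithms resilient to link failure, European Journal of Control (2025) 101405; arXiv:2510.18273.

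\bibitem{ho} Y. C. Ho, L. D. Servi, R. Suri, A class of center-free resource allocation algorithms, Large Scale Systems 1 (1980) 51--62.

\bibitem{xiao} L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, Journal of Optimization Theory and Applications 129 (2006) 469--488.

\bibitem{lakshmanan} H. Lakshmanan, D. P. de Farias, Decentralized resource allocation in dynamic networks of agents, SIAM Journal on Optimization 19 (2008) 911--940.

\bibitem{lossy} M. Doostmohammadian, U. A. Khan, A. Aghasi, T. Charalambous, Distributed constraint-coupled optimization over lossy networks, arXiv:2208.14116 (2022).

\bibitem{delaytol} M. Doostmohammadian, A. Aghasi, M. Vrakopoulou, H. R. Rabiee, U. A. Khan, T. Charalambous, Distributed delay-tolerant strategies for equality-constraint sum-preserving resource allocation, arXiv:2310.18225 (2023).

\bibitem{lowbit} M. Doostmohammadian, S. Pequito, Low-bit distributed constrained optimization with application to optimal scheduling and allocation, arXiv:2610.24431 (2026).

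\bibitem{heavy} M. Doostmohammadian, S. Pequito, Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization, arXiv:2610.24421 (2026).

\bibitem{doan} T. T. Doan, A. Olshevsky, Distributed resource allocation on dynamic networks in quadratic time, Systems \& Control Letters 99 (2017) 57--63.

\bibitem{even} M. Even, H. Hendrikx, L. Massouli\'e, Asynchronous speedup in decentralized optimization, arXiv:2106.03585 (2021).

\bibitem{chitour} Y. Chitour, P. Mason, D. Prandi, Worst exponential decay rate for degenerate gradient flows subject to persistent excitation, arXiv:2006.02935 (2020).

\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan, Perturbed iterate analysis for asynchronous stochastic optimization, SIAM Journal on Optimization 27 (2017) 2202--2229.

\bibitem{stich} S. U. Stich, S. P. Karimireddy, The error-feedback framework: SGD with delayed gradients, Journal of Machine Learning Research 21 (2020).

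\bibitem{sun} T. Sun, R. Hannah, W. Yin, Asynchronous coordinate descent under more realistic assumptions, arXiv:1705.08494 (2017).

\bibitem{touri} B. Touri, A. Nedi\'c, On ergodicity, infinite flow, and consensus in random models, IEEE Transactions on Automatic Control 56 (2011) 1593--1605.

\bibitem{kopecka} E. Kopeck\'a, A. Paszkiewicz, Strange products of projections, Israel Journal of Mathematics 219 (2017) 271--286.

\bibitem{bental} A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193--205.

\end{thebibliography}

\end{document}
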